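# Generalized Operator Norms of Hierarchical Operators from Polylogarithmically Many Forward Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized operator norm $\|A/B\|=\max_{v\ne0}\|Av\|/\|Bv\|$ of two linear maps on $\mathbb R^d$, with $B$ injective, that can only be applied forward. Any method that finds an approximate maximizer needs $\Omega(d)$ evaluations, even if $A$ has rank one. We show that the value is exponentially cheaper for hierarchically rank-structured operators, although such operators cannot in general be recovered from few forward evaluations. We assume exact arithmetic and a known partition of logarithmic depth.

If the off-diagonal block rows have rank at most $r$, a randomized algorithm finds $\|A/B\|$ up to a factor $1+\varepsilon$ from $\widetilde O(r/\varepsilon^2)$ evaluations. The condition number $\kappa$ of $B$ enters only through $\log\log\kappa$, and the bound is optimal up to logarithmic factors for $d\gtrsim r/\varepsilon^2$. Under strong admissibility in $D$ space dimensions, with known bounds on the singular values of $B$, we obtain $\widetilde O(r(\kappa^2/\varepsilon)^{D+3})$ evaluations. Here a polynomial dependence on $\kappa$ is unavoidable for $D=2$. Both algorithms tolerate sufficiently small deviations from the rank conditions.

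## 1 Introduction

Step-size bounds, stability constants, system gains and resolvent norms are extremal singular values. Many of them have the form
$$
\|A/B\|:=\max_{v\neq0}\frac{\|Av\|}{\|Bv\|},\qquad A\in\mathbb R^{m\times d},\quad B\in\mathbb R^{\ell\times d},\quad \ker B=\{0\}. \tag{1}
$$
Bresch [6] considers (1) when $A$ and $B$ are black boxes without adjoints, as happens with PDE solvers and time-stepping codes. An evaluation is then a full simulation, so the decisive question is how the number of evaluations grows with $d$.

**Forward-only Access and the Dimension.** Random search with an exact line search was introduced for $\|A\|$ in [7], and extended to generalized Rayleigh quotients in [9] and to (1) in [6]. These methods converge almost surely. Bresch and Melnyk [8] prove linear rates under a spectral gap. They also show that the contraction factor is $1-1/(d-1)$ for a rank-one perturbation of the identity, and ask whether another adjoint-free algorithm can avoid this dependence on $d$.

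Without structure it cannot be avoided. Halikias, Hochstenbach and Townsend [17] establish several barriers for forward-only computation, including a lower bound of $d$ evaluations for low-rank approximation. Thm. 4.1 below records the corresponding bounds for (1).

**Rank Structure without Recovery.** Operators from time stepping, integral equations and elliptic problems usually have full rank. However, their interactions between separated index sets often have low numerical rank [2, 14, 16]. Peeling algorithms recover such hierarchical matrices from polylogarithmically many products, but they use the adjoint [11, 19]. The adjoint-free approximation schemes of Boullé et al. [5] and of Gallmeier and Otto [15] replace it by prior knowledge of the row spaces, derived from regularity.

Some such assumption is needed for recovery, since forward evaluations cannot efficiently learn even one unknown row. We compute the norm without learning the row spaces. To our knowledge, no worst-case bound sublinear in $d$ was known for these classes.

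**Relevance.** Step-size rules and stability estimates need only the value (1), and they need it from above. Ascent methods produce lower bounds, whereas our estimates are two-sided and require no spectral gap. The weak dependence on conditioning matters for quotients in particular: a resolvent norm $\|I/(A-zI)\|$ is of interest precisely when the denominator is nearly singular.

**Contributions, Roadmap, and Scope.** All results concern exact arithmetic and a known hierarchical partition. The operator classes and two tools are introduced in § 2.

First, under weak admissibility with rank $r$, we count the generalized singular values above any threshold, up to a relative shift $\varepsilon$ of that threshold. This takes $\widetilde O(r/\varepsilon^2)$ evaluations regardless of conditioning (Thm. 3.1). Bisection then gives (1) (Cor. 3.2).

Second, we treat strong admissibility in any fixed space dimension, at a cost polynomial in $1/\varepsilon$ and in a known bound on the condition number of $B$ (Thm. 3.4). This includes the ordinary operator norm. The tolerated deviations from exact ranks are stated in each result.

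Third, § 4 shows that the factor $r/\varepsilon^2$, the restriction to values, and a polynomial dependence on conditioning in the second result are necessary. Examples follow in § 5.

Several ingredients are classical. We use operator-adapted multiscale bases [1, 10, 21], randomized range finding [18], and simultaneous probing of distant boxes [19]. We also use spectrum slicing [3], merge-and-reduce [4], Gaussian subspace embeddings [22], and IMS localization [12]. The new step is to treat a sketch of the *domain* as a change of variables that is unknown to the algorithm but almost preserves the spectrum. This permits elimination at every scale, although the rows at coarser scales are never learned.

## 2 Preliminaries

This section fixes the model and the operator classes, and provides the two tools used by both algorithms.

### 2.1 Optimization Problem

An *evaluation* returns $(Av,Bv)$ for a chosen vector $v$. Evaluations may be adaptive. We assume $A\ne0$ and put $n:=d+m+\ell$.

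The generalized singular values $\mu_1\ge\dots\ge\mu_d$ are the square roots of the eigenvalues of the pencil $(A^{\mathrm T}A,B^{\mathrm T}B)$, so $\mu_1=\|A/B\|$. Their counting function is
$$
\mathcal C(\lambda):=\#\{j:\mu_j>\lambda\}=\operatorname{ind}(\lambda^2B^{\mathrm T}B-A^{\mathrm T}A),
$$
where $\operatorname{ind}$ is the number of negative eigenvalues. We identify symmetric matrices with their quadratic forms.

### 2.2 Hierarchical Operators

Fix integers $D,L,r\ge1$. The points of $\{0,\dots,2^L-1\}^D$ are called *cells*. Every row and every column is attached to a known cell, with the same column assignment for $A$ and $B$. A *box* of side $h\in\{1,2,\dots,2^L\}$ is a set of cells $h\alpha+\{0,\dots,h-1\}^D$ with $\alpha\in\mathbb Z^D$. The *near field* $\mathcal N(I)$ of a box $I$ is defined in one of two ways:

- **Weak admissibility:** $D=1$ and $\mathcal N(I)=I$.
- **Strong admissibility:** $\mathcal N(I)$ is the union of the boxes of the same side whose indices satisfy $\|\alpha'-\alpha\|_\infty\le1$.

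The complement of $\mathcal N(I)$ is the *far field* $\mathcal F(I)$.

**Definition 2.1.** A matrix $M$ is weakly, respectively strongly, *$(r,\eta)$-hierarchical* if every cell carries at most $r$ rows and at most $r$ columns, and every submatrix $M[I,\mathcal F(I)]$ is within spectral distance $\eta$ of a matrix of rank at most $r$.

For balanced partitions, $L=O(\log n)$. The constants $c,C>0$ depend only on $D$ and may change between occurrences. The notation $\widetilde O$ hides such constants, powers of $L$, and powers of logarithms of the other parameters. Throughout, $0<\varepsilon,\rho\le1/2$.

### 2.3 Localized Rows and Sketching

We use the following bound [13, Thm. II.13]. If $\Gamma\in\mathbb R^{s\times k}$ has independent Gaussian entries of mean zero and variance $1/k$, then with probability at least $1-2e^{-t^2/2}$,
$$
\|\Gamma\|\le1+\frac{\sqrt s+t}{\sqrt k}\qquad\text{and, if } s\le k,\qquad \sigma_s(\Gamma)\ge1-\frac{\sqrt s+t}{\sqrt k}. \tag{2}
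$$
We call such a matrix a *Gaussian sketch* of width $k$.

The first tool rotates the range so that every row has a known support.

**Lemma 2.2.** Let $M$ be weakly or strongly $(r,\eta)$-hierarchical, with $d$ columns and at most $n$ rows. From $O(L^2(r+L+\log(1/\rho)))$ evaluations one can compute, for every box $I$, a matrix $W_I$ with at most $2^Dr$ columns, supported on the rows in $I$. Together, these columns form an orthonormal basis of the range space.

Let $M_I$ be $W_I^{\mathrm T}M$ with its columns in $\mathcal F(I)$ set to zero, and let $\widetilde M:=\sum_IW_IM_I$. With probability at least $1-\rho$,
$$
\|M-\widetilde M\|\le CLn\eta .
$$

*Proof.* See Appendix A. ∎

We apply this lemma to $A$ and $B$ separately, with bases $W_I^A$ and $W_I^B$. Then
$$
\|\widetilde Av\|^2=\sum_I\|A_Iv\|^2,\qquad \|\widetilde Bv\|^2=\sum_I\|B_Iv\|^2 .
$$
We write $\xi:=\max\{\|A-\widetilde A\|,\|B-\widetilde B\|\}$. The entries of $A_I$ and $B_I$ remain unknown.

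The second tool says that, as seen by few rows, a sketch is an almost orthogonal change of variables.

**Lemma 2.3.** Let $Y$ be a fixed matrix with $p$ columns and rank at most $R$. Let $0<\delta\le1/2$ and $p>k\ge C\delta^{-2}(R+\log(1/\rho))$, and let $\Omega\in\mathbb R^{p\times k}$ be a Gaussian sketch. With probability at least $1-\rho$, we have $\|\Omega\|\le2+\sqrt{p/k}$, and there is $T\in\mathbb R^{p\times p}$ with
$$
\|T^{\mathrm T}T-I\|\le\delta,\qquad YT=[\,Y\Omega,\ 0\,].
$$

*Proof.* Let $V\in\mathbb R^{p\times s}$, $s\le R$, be an orthonormal basis of the row space of $Y$, and let $V_\perp$ complete it. By (2), with the stated probability the bound on $\|\Omega\|$ holds and $\Gamma:=V^{\mathrm T}\Omega$ has all $s$ singular values in $[1-\delta/3,1+\delta/3]$.

Let the rows of $Z$ be an orthonormal basis of the orthogonal complement of the row space of $[\Gamma,0]$. Put $T:=V[\Gamma,0]+V_\perp Z$. Then
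$$
TT^{\mathrm T}=V\Gamma\Gamma^{\mathrm T}V^{\mathrm T}+V_\perp V_\perp^{\mathrm T},\qquad YT=YV[\Gamma,0]=[Y\Omega,0].
$$
Since $T$ is square, $T^{\mathrm T}T$ and $TT^{\mathrm T}$ have the same eigenvalues. ∎

Suppose a group of variables $z$ enters a quadratic form only through $a\|z\|^2$ and $Yz$. Substitute $z=Tz'$ and replace $a\|Tz'\|^2$ by $a\|z'\|^2$. All but $k$ variables then decouple. The remaining form involves only $a$ and $Y\Omega$, so $T$ never has to be computed.

## 3 General Construction

Both algorithms proceed from small boxes to large ones. They maintain a reduced variable $z$ and a known matrix $X$ that maps $z$ to $\mathbb R^d$. The rows of small boxes have been *absorbed* into an explicit quadratic form in $z$. The rows of large boxes are unknown and act on $Xz$. Sketching keeps the number of variables per box small, so the next rows can be measured with few evaluations.

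### 3.1 Weak Admissibility and Arbitrary Conditioning

Put $\delta:=\varepsilon/(150L)$ and $k:=\lceil C\delta^{-2}(rL+\log(1/\rho))\rceil$. Each current box $I$ has a variable $z_I$, a matrix $X_I$ whose columns are vectors of $\mathbb R^d$ supported in $I$, and two positive semidefinite matrices $P_I,N_I$.

**Algorithm 1 (Forward-only Spectral Count).**

**Given** $\lambda>0$, replace $A$ by $\lambda^{-1}A$. **Compute** the bases of Lem. 2.2 and set $\nu=0$.

**For** $h=1,2,\dots,2^L$, perform the following steps on all boxes $I$ of side $h$.

1. **Merge.** If $h=1$, let $X_I$ consist of the coordinate vectors in $I$, and set $P_I=N_I=0$. Otherwise, concatenate the two children's matrices $X$, and take direct sums of their matrices $P$ and of their matrices $N$.

2. **Measure.** Let $O_I$ be an orthonormal basis of the range of $X_I$, padded with zero columns to width $6k$. Evaluate the columns of $O:=\sum_IO_I$. Put
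$$
Y_I^A:=(W_I^A)^{\mathrm T}(AO)\,O_I^{\mathrm T}X_I,\qquad Y_I^B:=(W_I^B)^{\mathrm T}(BO)\,O_I^{\mathrm T}X_I .
$$
Add $(Y_I^B)^{\mathrm T}Y_I^B$ to $P_I$ and $(Y_I^A)^{\mathrm T}Y_I^A$ to $N_I$.

3. **Normalize.** Choose an invertible $S_I$ with $S_I^{\mathrm T}P_IS_I=\operatorname{diag}(p_i)$ and $S_I^{\mathrm T}N_IS_I=\operatorname{diag}(n_i)$, scaled so that
$$
|p_i-n_i|+\delta\max\{p_i,n_i\}\in\{0,1\}.
$$
Replace $X_I$ by $X_IS_I$. Call coordinate $i$ *null* if $p_i=n_i=0$, *negative* if $n_i>p_i$, and *positive* otherwise.

4. **Compress.** For each type with $p>k$ coordinates, multiply the corresponding columns of $X_I$ by a fresh Gaussian sketch of width $k$. The new coordinates keep that type. If the type is negative, add $p-k$ to $\nu$. Reset $P_I$ and $N_I$ to the projections onto the positive and the negative coordinates, respectively.

**Return** $\nu$ plus the number of negative coordinates in the largest box.

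The matrix $S_I$ exists because two positive semidefinite matrices can always be diagonalized by one congruence. A box has at most $3k$ coordinates after Step 4, and hence at most $6k$ after Step 1.

**Theorem 3.1.** Let $\lambda^{-1}A$ and $B$ be weakly $(r,\eta\,\sigma_{\min}(B))$-hierarchical, where
$$
0\le\eta\le n^{-2}(c\varepsilon/L)^{L+2}. \tag{3}
$$
Alg. 1 uses $O\big(\varepsilon^{-2}L^3(rL+\log(1/\rho))\big)$ evaluations. With probability at least $1-\rho$, its output $\widehat\nu$ satisfies
$$
\mathcal C\big((1+\varepsilon)\lambda\big)\le\widehat\nu\le\mathcal C\big(\lambda/(1+\varepsilon)\big).
$$

For exact ranks, $\eta=0$, the theorem holds for every threshold and every injective $B$.

**Corollary 3.2.** Let $\kappa:=\|B\|/\sigma_{\min}(B)$, which need not be known. Let $A$ be weakly $(r,\eta\|A\|)$-hierarchical and $B$ weakly $(r,\eta\|B\|)$-hierarchical, where
$$
0\le\eta\le\kappa^{-1}n^{-3}(c\varepsilon/L)^{L+2}.
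$$
With probability at least $0.9$, one obtains $\|A/B\|$ up to a factor $1+\varepsilon$ from
$$
O\big(rL^4\varepsilon^{-2}\Lambda\log\Lambda\big)\quad\text{evaluations},\qquad \Lambda:=2+\log(1/\varepsilon)+\log\log(4d\kappa).
$$

To prove Thm. 3.1, we need a notion of error that does not involve the Euclidean norm of $z$. For positive semidefinite forms $P,N$, put
$$
G:=P+N,\qquad \iota(t):=\operatorname{ind}(P-N+tG).
$$
We say that passing from $(P,N)$ to $(P',N')$ has *drift* $\vartheta$ if
$$
\iota'(t)\ge\iota(t+\vartheta)\quad\text{and}\quad\iota'(-t)\le\iota(-t-\vartheta)\qquad\text{for }0\le t<1. \tag{4}
$$
Invertible changes of variables have drift zero.

**Lemma 3.3.** Let $P,N,P',N'$ be positive semidefinite.

1. If $|P'(z)-P(z)|+|N'(z)-N(z)|\le\vartheta G(z)$ for all $z$, the passage has drift $2\vartheta$.
2. If $P'=P-Z$ and $N'=N-Z$ with $Z\succeq0$, it has drift zero.

*Proof.* In the first case, for $|t|\le1$, the form $(1+t)P'-(1-t)N'$ lies between $P-N+(t-2\vartheta)G$ and $P-N+(t+2\vartheta)G$. In the second case, it equals $P-N+tG-2tZ$. Both claims follow because decreasing a form cannot decrease its index. ∎

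*Proof of Thm. 3.1.* We may take $\lambda=1$. Step 2 uses $6k(L+1)$ evaluations in total, which dominates the cost of Lem. 2.2. By that lemma and (3), with probability at least $1-\rho/2$,
$$
2d\,(100/\delta)^L\,\xi^2\le\delta^2\sigma_{\min}(B)^2 . \tag{5}
$$

Write $Xz:=\sum_IX_Iz_I$. With each state of the algorithm we associate the forms
$$
P(z)=\sum_IP_I(z_I)+\sum_J\|B_JXz\|^2,\qquad N(z)=\sum_IN_I(z_I)+\sum_J\|A_JXz\|^2 .
$$
Here $I$ runs over the current boxes and $J$ over those not yet measured. We track the drift of this pair, together with a constant $\Theta$ such that
$$
\sigma_{\min}(B)^2\|Xz\|^2\le\Theta\,G(z)\qquad\text{for all }z. \tag{6}
$$
We show inductively that $\Theta\le2(100/\delta)^j$ after $j$ passes through the loop.

*Initialization.* The pair $(B^{\mathrm T}B,A^{\mathrm T}A)$ satisfies (6) with $X=I$ and $\Theta=1$. By (5), replacing $A,B$ by $\widetilde A,\widetilde B$ changes each image of $z$ by at most $\delta\sqrt{G(z)}$. Each form therefore changes by at most $3\delta G(z)$. The drift is $12\delta$, and afterwards $\Theta\le2$.

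*Steps 1 and 2.* Merging changes neither form. Since $(W_I^B)^{\mathrm T}\widetilde BO=B_IO_I$, we have
$$
Y_I^Bz_I-B_IX_Iz_I=(W_I^B)^{\mathrm T}(B-\widetilde B)\,O\,O_I^{\mathrm T}X_Iz_I .
$$
The matrices $O_I$ have disjoint supports, so $\|O\|^2\le\|O\|_F^2\le d$. By (5) and (6),
$$
\sum_I\|Y_I^Bz_I-B_IX_Iz_I\|^2\le d\,\xi^2\|Xz\|^2\le\delta^2G(z).
$$
The same holds for $A$. Exact measurements would leave $P$ and $N$ unchanged, so each changes by at most $3\delta G$. The drift is $12\delta$, and $\Theta$ at most doubles.

*Step 3.* After the congruence, multiply the larger of $p_i,n_i$ by $1+\delta$, choosing $p_i$ in a tie. This has drift $2\delta$. Then subtract the smaller number from both, which has drift zero by Lem. 3.3.

The local weights are now $(1,0)$, $(0,1)$ or $(0,0)$, according to the type of the coordinate. Their sum is at least $\delta(p_i+n_i)/2$. Hence $\Theta$ grows by a factor of at most $2/\delta$.

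*Step 4.* The unmeasured rows that act on $z_I$ belong to boxes strictly containing $I$. There are at most $4rL$ of them. Condition on the past and apply Lem. 2.3 to each sketched group, with these rows as $Y$. There are at most $3\cdot2^{L+1}$ groups in the whole run, so all applications succeed with probability at least $1-\rho/2$.

Substitute $z_g=T_gz_g'$ in each group $g$, and replace $\|T_gz'_g\|^2$ by $\|z'_g\|^2$ in the local forms. Since
$$
\big|\|T_gz_g'\|^2-\|z_g'\|^2\big|\le2\delta\|T_gz_g'\|^2,
$$
the drift is $4\delta$.

The last $p-k$ coordinates of the group are now decoupled. In $P-N+tG$ they have weight $1+t$, $-(1-t)$ or $0$. For $|t|<1$, deleting them lowers the index by exactly the amount added to $\nu$. The remaining pair is the one associated with the new state.

Let $\Omega$ be the direct sum of the sketches and of identities on the other coordinates. Then $\|\Omega\|\le2+\sqrt6<5$ and $X_{\mathrm{new}}=X\Omega$. Hence $G(\Omega z')\le25\,G_{\mathrm{new}}(z')$, and $\Theta$ grows by a factor of at most $25$. This completes the induction for (6).

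*Conclusion.* The drifts add up to
$$
\tau=(12+18(L+1))\delta\le\varepsilon/3 .
$$
At the end no unmeasured rows remain, so $\widehat\nu=\nu+\iota(0)$ for the final pair. Chaining (4) backwards gives
$$
\mathcal C\Big(\sqrt{\tfrac{1+\tau}{1-\tau}}\Big)\le\widehat\nu\le\mathcal C\Big(\sqrt{\tfrac{1-\tau}{1+\tau}}\Big).
$$
Since $(1+\tau)/(1-\tau)\le1+\varepsilon$, the theorem follows. ∎

*Proof of Cor. 3.2.* For a standard Gaussian vector $g$, with probability at least $0.98$,
$$
\|Ag\|\ge\|A\|/100\qquad\text{and}\qquad\|g\|\le10\sqrt d . \tag{7}
$$
Then $\lambda_0:=\|Ag\|/\|Bg\|$ satisfies
$$
\|A\|/\lambda_0\le1000\sqrt d\,\|B\|,\qquad\lambda_0\le\|A/B\|\le1000\sqrt d\,\kappa\lambda_0 .
$$
The first bound shows that Thm. 3.1 applies to every $\lambda\ge\lambda_0$. Accept $\lambda$ if $\widehat\nu=0$, and reject it otherwise. Then
$$
\text{accepted}\ \Rightarrow\ \|A/B\|\le(1+\varepsilon)\lambda,\qquad\text{rejected}\ \Rightarrow\ \|A/B\|\ge\lambda/(1+\varepsilon). \tag{8}
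$$

Test $\lambda_02^{2^i}$ for $i=0,1,\dots$ until a value is accepted. Then bisect geometrically between it and $\lambda_0$, until the endpoints have ratio at most $1+\varepsilon$. This takes $O(\Lambda)$ tests, and the upper endpoint is correct up to a factor $(1+\varepsilon)^2$. Give the $j$-th test failure probability $1/(100j^2)$, and replace $\varepsilon$ by $\varepsilon/3$. ∎

### 3.2 Strong Admissibility

In several space dimensions, neighboring boxes generally interact with high rank. The explicit form is then banded rather than block diagonal.

**Theorem 3.4.** Suppose that the singular values of $B$ lie in $[1/\kappa,1]$ for a known $\kappa$. Let $A$ be strongly $(r,\eta\|A\|)$-hierarchical and $B$ strongly $(r,\eta)$-hierarchical, where
$$
0\le\eta\le c\Big(\frac{\varepsilon}{\kappa Ln}\Big)^3 .
$$
With probability at least $0.9$, one obtains $\|A/B\|$ up to a factor $1+\varepsilon$ from
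$$
\widetilde O\big(r\,(\kappa^2/\varepsilon)^{D+3}\big)
$$
evaluations. In particular, $\widetilde O(r\varepsilon^{-D-3})$ evaluations suffice for $\|A\|$.

The proof reduces to the following test.

**Proposition 3.5.** Let $0<\gamma\le1$. Let $A,B$ have norm at most $4$ and be strongly $(r,\eta)$-hierarchical with $\eta\le c\gamma\sqrt\rho/(L^3n^2)$. Put $Q:=B^{\mathrm T}B-A^{\mathrm T}A$. Alg. 2 below uses $\widetilde O(r\gamma^{-D-3})$ evaluations. With probability at least $1-\rho$, it accepts if $\lambda_{\min}(Q)\ge\gamma$ and rejects if $\lambda_{\min}(Q)\le-\gamma$.

In this subsection, put $\delta:=\gamma/(11L)$ and $K:=1000L^2$. Let $w$ be the smallest power of two above $CK/\delta$, and set
$$
R:=2rL(8w)^D,\qquad k:=\big\lceil C(K/\delta)^2\big(R+\log(K/(\delta\rho))\big)\big\rceil .
$$

A *state at scale $h$* consists of variables $z=(z_\alpha)$ indexed by finitely many $\alpha\in\mathbb Z^D$, a matrix $X=[X_\alpha]$, and an explicit symmetric matrix $H$. We require:

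- **(S1)** The columns of $X_\alpha$ are supported in the cube of $\ell_\infty$-radius $2h$ around $h\alpha$.
- **(S2)** $H_{\alpha\alpha'}=0$ whenever $\|\alpha-\alpha'\|_\infty>7$.

The state represents the form
$$
Q_h(z):=H(z)+\Psi_h(Xz),\qquad\Psi_h(v):=\sum_{\operatorname{side}(I)>h}\big(\|B_Iv\|^2-\|A_Iv\|^2\big).
$$
Let $M_{>h}$ be the matrix of all rows occurring in $\Psi_h$. The quantity we track is
$$
\underline\lambda(Q):=\min\{\lambda_{\min}(Q),0\}.
$$

**Measurement.** Suppose (S1) holds and $I$ has side at most $h$. Call $\alpha$ *incident* to $I$ if its cube meets $\mathcal N(I)$. Two incident indices are at distance at most $7$, so they have different *colors* in $(\mathbb Z/8)^D$.

For each color and each $j$, evaluate the sum of the $j$-th columns of all $X_\alpha$ of that color. Applying $(W_I^A)^{\mathrm T}$ to the results estimates $A_IX_\alpha$ for incident $\alpha$. For the other $\alpha$, this product is zero. We proceed likewise for $B$. The cost is $8^D$ times the largest block width.

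These estimates would be exact for $\widetilde A$ and $\widetilde B$. Each pair of a box and a color is used at most once, and blocks of equal color have disjoint supports. Since the $W_I$ form an orthogonal matrix, the total error over any collection of such boxes has Frobenius norm at most
$$
\sqrt2\,\xi\,\|X\|_F. \tag{9}
$$
To *absorb* these boxes, add the measured version of $\sum_I(\|B_IXz\|^2-\|A_IXz\|^2)$ to $H$. This preserves (S2).

**Localization.** Put $\chi(t):=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t):=0$ otherwise. Define
$$
\chi_\beta(\alpha):=\prod_{s=1}^D\chi(\alpha_s/w-\beta_s),\qquad\beta\in\mathbb Z^D .
$$
Then $\sum_\beta\chi_\beta(\alpha)^2=1$, and $\chi_\beta$ is supported on the *patch* $\{\alpha:\|\alpha-w\beta\|_\infty<w\}$. Hence $\Phi z:=(\chi_\beta z)_\beta$ is an isometry into the direct sum of the patch spaces.

Let $H_\beta$ be the principal submatrix of $H$ on patch $\beta$. Write $\widehat H:=\bigoplus_\beta H_\beta=\widehat H^+-\widehat H^-$ for the decomposition into positive and negative parts, and set
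$$
\Pi:=I-\Phi\Phi^{\mathrm T},\qquad E:=\Pi\widehat H^-\Pi,\qquad\widehat X:=X\Phi^{\mathrm T}.
$$
Overlapping patches duplicate variables, which could create spurious negative directions. The correction $E$ removes them.

**Lemma 3.6.** If (S2) holds and $\|H\|\le K$, then $\widehat Q(y):=\widehat H(y)+E(y)+\Psi_h(\widehat Xy)$ satisfies
$$
|\underline\lambda(\widehat Q)-\underline\lambda(Q_h)|\le\delta .
$$

*Proof.* Put $\Delta:=\widehat H\Phi-\Phi H$. The component $\beta$ of $\Delta z$ is the restriction of $(H\chi_\beta-\chi_\beta H)z$ to patch $\beta$. Split $H$ into its $15^D$ block diagonals. The contribution of the diagonal with offset $e$ has squared norm at most
$$
\sum_\alpha\|H_{\alpha+e,\alpha}z_\alpha\|^2\sum_\beta\big(\chi_\beta(\alpha)-\chi_\beta(\alpha+e)\big)^2\le C(K/w)^2\|z\|^2 .
$$
Indeed, the inner sum has at most $2^{D+1}$ nonzero terms, each of size $O(w^{-2})$. The choice of $w$ thus gives $\|\Delta\|\le\delta/2$.

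Write $y=\Phi z+u$ with $\Phi^{\mathrm T}u=0$. Then $\|y\|^2=\|z\|^2+\|u\|^2$ and
$$
\widehat Q(y)=Q_h(z)+\widehat H^+(u)+\langle\Phi z,\Delta z\rangle+2\langle u,\Delta z\rangle .
$$
The last two terms together are at most $\delta\|y\|^2$ in absolute value. Adding a positive semidefinite direct summand does not change $\underline\lambda$. ∎

**Algorithm 2 (Forward-only Definiteness Test).**

**Compute** the bases of Lem. 2.2. **Initialize** $h=1$, $X=I$ and $H=0$, with one block per cell. Absorb the boxes of side $1$.

**While** $h<2^L$:

1. **Localize.** Form $\widehat H,E,\widehat X$. Reject if some $H_\beta$ has more than $R$ negative eigenvalues.
2. **Round.** Pass to an orthonormal eigenbasis of each $H_\beta$. Round its nonnegative eigenvalues down to multiples of $\delta$.
3. **Compress.** Within each $\beta$, group these coordinates by their rounded eigenvalue. Apply a fresh Gaussian sketch of width $k$ to every group larger than $k$. Keep all other coordinates.
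4. **Update.** Let $S$ be the block diagonal product of the eigenbases and sketches. Let $a$ list the eigenvalues, rounded if nonnegative, assigned to the new coordinates. Set
$$
X\leftarrow\widehat XS,\qquad H\leftarrow\operatorname{diag}(a)+S^{\mathrm T}ES+4\delta I .
$$
5. **Absorb** the boxes with side in $(h,wh]$, measuring at scale $wh$. Set $h\leftarrow wh$.

**Accept** if and only if the final $H$ is positive semidefinite.

*Proof of Prop. 3.5.* There are at most $L$ passes.

*Supports and cost.* The new block $\beta$ is supported within distance $(w+1)h\le2wh$ of $wh\beta$, which gives (S1). Two patches overlap only if their indices are at distance at most $1$. Thus $\Pi$ has block bandwidth $1$ and $E$ has block bandwidth $2$, which gives (S2).

Every new block has width at most $R+k(K/\delta+1)=\widetilde O(r\gamma^{-D-3})$. This proves the bound on evaluations.

*Ranks.* For each side larger than $h$, at most $(4w)^D$ near fields meet the cube of radius $2wh$ around $wh\beta$. Hence at most $R$ rows of $M_{>h}$ act on that cube.

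If $H_\beta$ has more than $R$ negative eigenvalues, its negative subspace therefore contains a vector $z\ne0$ with $M_{>h}Xz=0$. Thus a rejection in Step 1 implies $Q_h\not\succeq0$. If there is no rejection, each block column of
$$
Y:=\begin{bmatrix}M_{>h}\widehat X\\(\widehat H^-)^{1/2}\Pi\end{bmatrix}
$$
has rank at most $(1+3^D)R$.

*Random events.* The block indices stay in $\{0,\dots,2^L-1\}^D$, so there are at most $L2^{DL}(K/\delta+1)$ sketches. Apply Lem. 2.3 to each, conditionally on the past, with the corresponding columns of $Y$ in the eigenbasis and with accuracy $\delta_1:=\delta/(4K)$. All applications succeed with probability at least $1-\rho/3$.

Localization and orthogonal transformations preserve $\|X\|_F^2$, and sketching preserves its conditional expectation. By Markov's inequality, $\|X\|_F^2\le3Ld/\rho$ throughout, with probability at least $1-\rho/3$.

Finally, Lem. 2.2 gives $\xi\le CLn\eta$ with probability at least $1-\rho/3$. We work on these three events. By the assumption on $\eta$, both $\xi$ and every error (9) are at most $\delta/33$.

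*Norms.* The matrix of all rows $A_I,B_I$ has norm at most $8$. By the identity in Lem. 2.3, a pass increases the squared norm of the unabsorbed rows times $X$ by a factor of at most $1+\delta_1$. This norm therefore stays below $16$. Consequently, each absorbed form has norm at most $256$ and is measured with error at most $\delta$.

The same identity gives $\|S^{\mathrm T}ES\|\le2\|\widehat H^-\|$. Suppose that $-b_-I\preceq H\preceq b_+I$ with $b_\pm\ge0$. Since $E\succeq0$, the next state satisfies these bounds with
$$
b_-'=b_-+257,\qquad b_+'=b_++2b_-+261 .
$$
Initially we may take $b_\pm=65$. Hence $b_-\le322L$ and $b_+\le970L^2$, so $\|H\|\le K$ throughout.

*Errors.* Ignore for the moment the shift by $4\delta I$. A pass then changes $\underline\lambda$ in four ways, each time by at most $\delta$:

- Localization is covered by Lem. 3.6.
- Rounding changes the form by at most $\delta$ in norm.
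- For compression, substitute the matrices $T$ of Lem. 2.3. This multiplies $\underline\lambda$ by a factor in $[1-\delta_1,1+\delta_1]$. The form has norm at most $3K$, so the change is at most $3K\delta_1$. Replacing each $a\|Ty\|^2$ by $a\|y\|^2$ costs at most $K\delta_1$. The decoupled coordinates have nonnegative weights, so deleting them leaves $\underline\lambda$ unchanged.
- The measurement error is at most $\delta$.

Including the shift, we obtain
$$
\underline\lambda(Q_h)\le\underline\lambda(Q_{wh})\le\underline\lambda(Q_h)+8\delta . \tag{10}
$$
Moreover, $\|Q_1-Q\|\le18\xi+\delta\le2\delta$, and the final form is $H$ itself.

If $\lambda_{\min}(Q)\ge\gamma$, then every $Q_h$ is positive semidefinite by (10), and the algorithm accepts. If $\lambda_{\min}(Q)\le-\gamma$, it either rejects early or ends with
$$
\underline\lambda(H)\le-\gamma+(8L+2)\delta<0,
$$
and rejects then. ∎

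*Proof of Thm. 3.4.* Apply Prop. 3.5 to $(\lambda^{-1}A,B)$ with $\gamma=\varepsilon/\kappa^2$, for values $\lambda\ge\|A\|/4$. Since $\gamma I\preceq\varepsilon B^{\mathrm T}B$, acceptance implies $\|A/B\|\le\sqrt{1+\varepsilon}\,\lambda$, and rejection implies $\|A/B\|\ge\sqrt{1-\varepsilon}\,\lambda$. Thus (8) holds.

On the event (7), the value $\lambda_0:=200\kappa\|Ag\|$ lies between $2\|A/B\|$ and $2000\kappa\sqrt d\,\|A/B\|$. In particular, it is accepted. Halve it until a rejection occurs, and then bisect as in Cor. 3.2. Every later tested value is at least half of an accepted one. Hence $\|A\|\le\|A/B\|\le4\lambda$, as required.

There are $O(\log(d\kappa/\varepsilon))$ tests. Give each failure probability $\rho=c/\log(d\kappa/\varepsilon)$. Then $\sqrt\rho\ge c\varepsilon/(\kappa n)$, so the assumed bound on $\eta$ implies the one in Prop. 3.5. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

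## 4 Computational Complexity

Apart from evaluations, both algorithms work with thin matrices of boundedly overlapping supports and with small dense matrices. We count a dense singular value decomposition at its usual cubic cost. Each call of Alg. 1 then needs $n\cdot\operatorname{poly}(r,L,1/\varepsilon,\log(1/\rho))$ storage and arithmetic. The same holds for Alg. 2 with $\gamma$ in place of $\varepsilon$. For fixed accuracy and polylogarithmic $r$ and $L$, this is nearly linear, though larger than the $O(n)$ storage of random search.

The next theorem shows which features of the evaluation bounds cannot be removed.

**Theorem 4.1.** Consider adaptive randomized algorithms that succeed with probability at least $2/3$ on every input of the stated class.

1. Let $\varepsilon\le1/20$, $d\ge Cr/\varepsilon^2$ and $B=I$. Approximating $\|A\|$ up to a factor $1+\varepsilon$ for $A\in\mathbb R^{r\times d}$ requires $\Omega(r/\varepsilon^2)$ evaluations.
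2. Let $B=I$. Finding a unit vector $v$ with $\|Av\|\ge\|A\|/2$ for $A\in\mathbb R^{1\times d}$ requires at least $d/6-1$ evaluations.
3. For $D=2$ and infinitely many $d$, there is a class of strongly $(1,0)$-hierarchical pairs, with $L=O(\log d)$ and a known $B$ of condition number at most $4d$, on which approximating $\|A/B\|$ up to a factor $2$ requires $\Omega(d^{1/6})$ evaluations.

*Proof.* See Appendix A. ∎

A matrix with $r$ rows is weakly $(r,0)$-hierarchical with one column per cell and $L=\lceil\log_2d\rceil$. Part 1 therefore matches Cor. 3.2 up to logarithmic factors. Taking $r$ proportional to $d$ also gives an $\Omega(d)$ bound for unstructured matrices. For $r=1$, a bound of order $\varepsilon^{-2}$ appears in [17].

Part 2 is a simple relative of [17, Thm. 5.1]. It applies to every method that reports the quotient at a computed vector, including those of [6–9]. Part 3 shows that the polynomial dependence on $\kappa$ in Thm. 3.4 cannot be replaced by a polylogarithmic one.

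## 5 Examples

**Time Stepping.** Consider an unknown time-varying system
$$
s_{t+1}=F_ts_t+G_tv_t,\qquad y_t=U_ts_t+V_tv_t,\qquad s_0=0,\quad0\le t<T,
$$
whose states, inputs and outputs have dimension at most $r$. The outputs in a time interval depend on inputs outside it only through the state at its beginning. Thus $v\mapsto y$ is weakly $(r,0)$-hierarchical with $L=\lceil\log_2T\rceil$.

By Cor. 3.2, its gain can be computed from $\widetilde O(r/\varepsilon^2)$ simulations, polylogarithmically many in the horizon. No stability, observability or regularity of the coefficients is needed.

**Pseudospectra.** Let $A$ be square and weakly $(r,0)$-hierarchical, with equal row and column assignments. A shift does not change its far-field blocks, and the real formulation of a complex shift at most doubles $r$. Hence Cor. 3.2 gives
$$
\|(A-zI)^{-1}\|=\|I/(A-zI)\|
$$
to relative accuracy for every $z$ outside the spectrum. Proximity to the spectrum enters the cost only through $\log\log\kappa$.

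**Hierarchical Formats.** Suppose that the leaves have size $O(r_0)$. An HSS matrix of rank $r_0$ is then weakly $(O(r_0),0)$-hierarchical, and a HODLR matrix of rank $r_0$ is weakly $(O(r_0L),0)$-hierarchical.

An $\mathcal H$-matrix of block rank $r_0$ on the standard dyadic partition is strongly $(O(r_0L),0)$-hierarchical. Indeed, a far-field block row meets $O(1)$ admissible blocks per level. For many integral operators and inverse finite element matrices on quasi-uniform meshes, the block rank needed for accuracy $\eta$ is polylogarithmic in $n/\eta$ [14, 16]. For such operators, Thm. 3.4 computes the norm to fixed accuracy from polylogarithmically many evaluations.

## 6 Conclusions

For hierarchical operators with a known partition, generalized operator norms can be computed without adjoints and without recovering the operators. Under weak admissibility, the number of evaluations is optimal up to logarithmic factors and almost independent of conditioning. Under strong admissibility, it is polylogarithmic in the dimension for fixed rank, accuracy and condition number. For these classes, the dimension dependence raised in [8] can thus be removed for the value, but not for a maximizer.

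We have not analyzed rounding errors or carried out numerical experiments. The constants, the powers of $L$ and the exponent $D+3$ have not been optimized. Tomographic projectors and highly oscillatory operators generally lack small far-field ranks, and their adjoint-free complexity is not settled here.

## A Proofs

*Proof of Lem. 2.2.* For each side $h$, we first construct at most $s:=5DL$ sets of cells, called *masks*. They have the property that each far field $\mathcal F(I)$ at that side is the union of the masks it contains.

In the weak case, a mask consists of the boxes whose index has a prescribed value in one binary digit. Distinct indices differ in some digit, so the property holds.

In the strong case, a mask consists of the boxes $\alpha$ for which $\lfloor\alpha_j/2^t\rfloor$ has a prescribed residue modulo $5$, where $1\le j\le D$ and $0\le t<L$. Let $\alpha'$ lie in the far field of $\alpha$. Choose $j,t$ with
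$$
2^{t+1}\le|\alpha_j'-\alpha_j|<2^{t+2}.
$$
Every $\alpha''$ in the near field satisfies $2^t\le|\alpha'_j-\alpha''_j|\le2^{t+2}$. The two floors therefore differ in absolute value by a number between $1$ and $4$. Hence the corresponding mask containing $\alpha'$ avoids the near field.

For every mask $Z$, apply $M$ to a Gaussian sketch $\Omega_Z$ supported on $Z$, of width $\lceil C(r+L+\log(1/\rho))\rceil$. This gives the stated number of evaluations.

Fix $I$ and write $F:=M[I,\mathcal F(I)]=F_0+F_1$, with $\operatorname{rank}F_0\le r$ and $\|F_1\|\le\eta$. Let $\Omega$ concatenate the $\Omega_Z$ with $Z\subset\mathcal F(I)$. The matrix $F\Omega$ has been observed. Let $\mathcal S_I$ be the span of its leading $r$ left singular vectors, or its range if that is smaller. Let $P^\perp$ project onto $\mathcal S_I^\perp$. Then
$$
\|P^\perp F\Omega\|\le\eta\|\Omega\|,\qquad\text{and hence}\qquad\|P^\perp F_0\Omega_Z\|\le2\eta\|\Omega\| .
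$$

Let $V_Z$ be an orthonormal basis of the row space of $F_0[:,Z]$. By (2) and a union bound, with probability at least $1-\rho$, all relevant pairs $(I,Z)$ satisfy
$$
\sigma_{\min}(V_Z^{\mathrm T}\Omega_Z)\ge\tfrac12,\qquad\|\Omega_Z\|\le3\sqrt d .
$$
It follows that $\|P^\perp F_0[:,Z]\|\le4\eta\|\Omega\|$ and $\|\Omega\|\le3\sqrt{sd}$. Since the masks cover the far field,
$$
\|P^\perp F\|\le\eta+4\sqrt s\,\eta\|\Omega\|\le13s\sqrt d\,\eta . \tag{11}
$$

Now proceed from cells upwards. For a cell, let $\mathcal V_I$ be the coordinate space of its rows. For a larger box, let $\mathcal V_I$ be the sum of the spaces $\mathcal U_{I'}$ of its children. In both cases, set
$$
\mathcal W_I:=\mathcal V_I\cap\mathcal S_I^\perp,\qquad\mathcal U_I:=\mathcal V_I\ominus\mathcal W_I .
$$
Then $\dim\mathcal U_I\le r$ and $\dim\mathcal W_I\le2^Dr$. The largest box has empty far field, so its space $\mathcal U_I$ is trivial. Thus the $\mathcal W_I$ decompose the range space orthogonally. Let $W_I$ be orthonormal bases of them.

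At most $n$ of these spaces are nontrivial, and each is orthogonal to its $\mathcal S_I$. By (11),
$$
\|M-\widetilde M\|^2\le\sum_I\|W_I^{\mathrm T}M-M_I\|^2\le n\,(13s\sqrt d\,\eta)^2 .\qquad∎
$$

*Proof of Thm. 4.1.* Let $q$ be the number of evaluations. We use a standard consequence of Gaussian conditioning: the inner products of a standard Gaussian vector with adaptively chosen orthonormal vectors are independent standard Gaussians. Orthonormalizing the queries loses no information. In parts 1 and 3 we condition on the algorithm's random seed when bounding distances between transcripts.

*Part 1.* This is the classical calculation for a spiked covariance, cf. [20]. Let the columns of $A$ be independent centered Gaussian vectors. Their covariance is either $I_r$ or $I_r+\theta uu^{\mathrm T}$, where $\theta=8\varepsilon$ and $u$ is uniform in $\{\pm r^{-1/2}\}^r$.

By (2), with probability at least $0.99$, the first case gives $\|A\|\le(1+\varepsilon/4)\sqrt d$. With the same probability, the second gives
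$$
\|A\|\ge\|A^{\mathrm T}u\|\ge(1-\varepsilon/4)\sqrt{(1+\theta)d}.
$$
The ratio of these bounds exceeds $(1+\varepsilon)^2$. A successful algorithm therefore forces the two transcript laws to have total variation distance at least $0.3$ on average over the seed.

Given $u$, the responses are $q$ independent samples with the respective covariance. For an independent copy $u'$ of $u$, Gaussian integration gives the chi-squared divergence
$$
1+\chi^2=\mathbb E\big(1-\theta^2\langle u,u'\rangle^2\big)^{-q/2}\le\mathbb E\,e^{q\theta^2\langle u,u'\rangle^2}\le(1-2q\theta^2/r)^{-1/2}.
$$
The last step holds for $2q\theta^2<r$, since $\langle u,u'\rangle$ is sub-Gaussian with variance proxy $1/r$. If $q\le r/(20\theta^2)$, the total variation distance is at most $\frac12\sqrt{\chi^2}<0.12$, a contradiction.

*Part 2.* Take $A=g^{\mathrm T}$ with $g$ standard Gaussian, and regard the output $v$ as one further query. Then $\mathbb E\langle g,v\rangle^2\le q+1$. On the other hand, success gives
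$$
\mathbb E\langle g,v\rangle^2\ge\tfrac23\cdot\tfrac14\,\mathbb E\|g\|^2=d/6 .
$$

*Part 3.* Let $p$ be a large power of two and $2^L=p^2$. Attach one column to each cell $(i,t)$ with $0\le i<p$ and $0\le t<p^2$. Then $d=p^3$, and we write $v=(v_t)_t$ with $v_t\in\mathbb R^p$. Define
$$
(Bv)_0=v_0,\qquad(Bv)_t=p^2(v_t-v_{t-1})\quad(t\ge1),\qquad(Av)_j=\langle a_j,v_{jp}\rangle\quad(0\le j<p).
$$

Attach the rows of $B$ to their natural cells. All its far-field blocks vanish. Attach row $j$ of $A$ to $(0,jp)$. A box of side at most $p$ contains at most one such row. A larger box contains the whole support of each of its rows. Hence both matrices are strongly $(1,0)$-hierarchical.

By the Cauchy–Schwarz inequality, $\|v_t-v_0\|\le\|Bv\|/p$. Thus $\|B^{-1}\|\le2p$. Together with $\|B\|\le2p^2$, this bounds the condition number by $4d$.

Let $\Gamma$ be the matrix with rows $a_j$. Constant sequences $(v_t)$ give the lower bound, and the preceding estimate gives the upper bound, in
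$$
\|\Gamma\|\le\|A/B\|\le\|\Gamma\|+\|\Gamma\|_F/p\le2\|\Gamma\| .
$$

Under $\mathbb P_0$, let the $a_j$ be independent standard Gaussians. Under $\mathbb P_u$, give them covariance $I+\theta uu^{\mathrm T}$, where $\theta=2500$ and $u$ is uniform on the unit sphere. With probability tending to one, $\|A/B\|\le6\sqrt p$ in the first case and $\|A/B\|\ge25\sqrt p$ in the second. A factor-two approximation distinguishes them.

Each evaluation reveals one linear functional of each $a_j$. We may assume $1\le q<p$ and orthonormalize these functionals separately for each row. Fix a row, with queries $x_i$ and responses $b_i$, and put $y_i:=\langle x_i,u\rangle$. Given the past, $b_i$ is standard Gaussian under $\mathbb P_0$. Under $\mathbb P_u$, it is Gaussian with mean $e_i$ and variance $1+f_i$, where
$$
e_i=\frac{\theta y_i\sum_{l<i}y_lb_l}{1+\theta\sum_{l<i}y_l^2},\qquad f_i=\frac{\theta y_i^2}{1+\theta\sum_{l<i}y_l^2}.
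$$
The relative entropy of the first conditional law with respect to the second is at most $(e_i^2+f_i^2)/2$.

Under $\mathbb P_0$, the transcript does not depend on $u$. Averaging over both, and using the fourth moments of the uniform distribution on the sphere, gives
$$
\mathbb E f_i^2\le3\theta^2/p^2,\qquad\mathbb E e_i^2\le(i-1)\theta^2/p^2 .
$$
By convexity and the chain rule, the transcript laws satisfy
$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb E_u\mathbb P_u)\le p\sum_{i=1}^q\frac{\theta^2(i+2)}{2p^2}\le\frac{2\theta^2q^2}{p}.
$$
Pinsker's inequality now forces $q\ge c\sqrt p=c\,d^{1/6}$. ∎
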